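# The Critical Permanent Impact in Optimal Liquidation with Power Costs and a Relaxed Terminal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the liquidation model of Aksu, Popier and Sezer, trading may be suspended and the position has to be closed only on a prescribed event. Off that event, permanent price impact produces a negative terminal cost of size $K$. These authors construct the minimal supersolution of the associated singular backward stochastic differential equation (BSDE) when the volume is bounded or deterministic and $K$ is small. Outside a Markovian setting, they identify it with the value function only for quadratic execution costs.

We treat every power cost with exponent greater than one, in a general filtration. We assume that the cumulative volume is almost surely finite, that the terminal cost is bounded below and known just before the terminal time, and that a feasibility condition holds. The last condition is necessary for the existence of a supersolution bounded from below.

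There is a threshold $K_c\in[0,\infty]$. Below it, the value function solves the BSDE and the optimal strategy exists and is unique. Above it, the value is $-\infty$. If the cumulative volume is bounded, a minimal supersolution, among those bounded from below, exists if and only if $K<K_c$. A test involving only the problem without permanent impact determines $K_c$ up to a factor that depends on the exponent alone. For quadratic costs the factor is $4$, and it is sharp.

For a Brownian price and constant volume, the earlier smallness condition is exact for the order conditioned on the terminal price. For the stop-loss order with quadratic costs, it is too restrictive by a factor greater than $4$.

## 1 Introduction

An implementation shortfall order asks a trader to close a position by a fixed time $T$. If the price falls far enough, the trader may prefer to stop selling and keep what is left. Aksu, Popier and Sezer [1] build this option into the Almgren–Chriss model [2]. A $\{0,1\}$-valued process $I$ switches trading on and off, and the constraint $Q_T=0$ on the final position is enforced only on an event $\mathbf S$. For an execution cost with exponent $\hat p>1$ and conjugate exponent $p$, the control problem leads to the BSDE
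$$
dY_t=(\hat p-1)|Y_t|^p\,dA_t+dM_t,\qquad Y_T=\infty\cdot\mathbf 1_{\mathbf S}-K\mathbf 1_{\mathbf S^c}.
$$
Here $A_t=\int_0^tI_s\mathrm{Vol}_s\,ds$ is the cumulative volume available to the trader, and $K$ is proportional to the permanent price impact.

Nonnegative singular terminal values are treated in [3, 13], and for quadratic tracking problems in [5]. The term $-K$ creates two difficulties: $Y$ can explode to $-\infty$, and the cost need not be convex.

The main results of [1] are the following.

- Proposition 3.2 there gives a minimal supersolution under a liquidity condition near $T$ and a smallness condition. The latter requires a deterministic or bounded volume, and it implies
$$
K^{p-1}\|A_T\|_\infty<1. \tag{1}
$$
- Proposition 3.3 there identifies this supersolution with the value function when $p=2$.
- For $p\ne2$, Section 4 there obtains the identification in a Markovian model, through smooth solutions of a PDE.

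Two questions remain. The first is whether the BSDE gives the value when $p\neq2$ and the model is not Markovian. The method of [1] leaves this open even for bounded terminal values. The second is how large $K$ can be. It matters in practice, since the parameter values that [1] takes from [10] violate (1) by a factor of four.

In Section 2 we define $K_c$ as the largest impact at which a trader who starts with no position cannot make an expected profit. This is a marked-to-market version of the no-manipulation requirement of Huberman and Stanzl [11]. We assume only that $A_T<\infty$ almost surely, that the terminal data are $\mathcal F_{T-}$-measurable and bounded below, and that a feasibility condition (F) holds.

Under these assumptions, Theorem 3.1 solves the control problem for all $p>1$ and all $K<K_c$, and shows that the value is $-\infty$ for $K>K_c$. For bounded $A_T$, the pair "(F) and $K<K_c$" is necessary and sufficient for the existence of a minimal supersolution bounded from below. The four orders proposed in [1] are covered at once, without splitting the time interval.

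The proof does not start from the BSDE. We first construct an optimal strategy, using an identity for the maximum and minimum of two strategies in place of convexity. This device is familiar from submodular minimization [16]. Multiplicative perturbations of the optimizer then produce the BSDE.

For linear-quadratic problems with bounded coefficients, a condition on the cost at zero initial state is known to give a solution of the indefinite Riccati equation. See Sun, Xiong and Yong [15], the degenerate case in [17], and the subsolution criteria of Du [8]. Those results rely on the quadratic structure and exclude infinite terminal values.

Theorem 3.2 locates $K_c$, up to a factor depending only on $p$, by a test built from the optimal strategy for $K=0$. The test is modelled on the solvability criteria for $u=G(u^p)+h$ of Brezis and Cabré [6], Kalton and Verbitsky [12], and Grigor'yan and Verbitsky [9]. It is also related to testing conditions for Hardy inequalities on trees [4, 7]. When the terminal value has no positive part, our test is a filtered version of those criteria, with the same constants. The extension made here is to expand around a solution that may be infinite at $T$ and may change sign, so that the remainder is in general not a power.

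Section 4 treats two orders of [1] for a Brownian price and constant volume. For the order conditioned on the terminal price, (1) is necessary. For the stop-loss order with $p=2$, the threshold is more than four times that in (1). The parameter values of [10] therefore give the value $-\infty$ for the first order and a well-posed problem for the second. Section 5 deals with the case $K=K_c$, and Section 6 lists what remains open.

## 2 Definitions

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $x^{\langle a\rangle}=|x|^a\operatorname{sgn}x$, and we set $\infty\cdot0=0$. Fix $p,\hat p>1$ with $1/p+1/\hat p=1$, so that $(p-1)(\hat p-1)=1$ and $(\hat p-1)p=\hat p$.

The processes $I\in\{0,1\}$ and $\mathrm{Vol}\geq0$ are progressively measurable, and $A_t=\int_0^tI_s\mathrm{Vol}_s\,ds$ satisfies $A_T<\infty$ a.s. The terminal cost is
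$$
\xi_K=\xi_0-K\zeta,\qquad K\ge0,
$$
where $\xi_0\in[0,\infty]$ and $\zeta\in[0,1]$ are $\mathcal F_{T-}$-measurable. This measurability is automatic if $\mathbb F$ is left-continuous at $T$, as in [1]. The liquidation model corresponds to $\xi_0=\infty\cdot\mathbf 1_{\mathbf S}$ and $\zeta=\mathbf 1_{\mathbf S^c}$. A general terminal value $\xi\ge-K$ is obtained with $\xi_0=\xi^+$ and $\zeta=\xi^-/K$.

A *strategy* on $[t,T]$ is a process $Q_s=Q_t+\int_t^s\rho\,dA$, where the rate $\rho$ is progressively measurable. Put
$$
C_t(Q)=\int_t^T|\rho|^{\hat p}dA+\xi_0|Q_T|^{\hat p},\qquad
J^K_t(Q)=\mathbb E_tC_t(Q)-K\,\mathbb E_t\big[\zeta|Q_T|^{\hat p}\big].
$$
Since $Q'=\rho I\,\mathrm{Vol}$, this is the cost functional of [1]. Let $\mathcal A_t(q)$ be the set of strategies with $Q_t=q$ and $\mathbb E_tC_t(Q)<\infty$ a.s. Unlike [1], we require no higher moment of the cost. Define
$$
\mathcal V^K_t=\operatorname*{ess\,inf}_{Q\in\mathcal A_t(1)}J^K_t(Q),\qquad t<T.
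$$
By homogeneity, the value for a position $q\neq0$ is $|q|^{\hat p}\mathcal V^K_t$.

**Definition 2.1.** The *critical impact* is
$$
K_c=\sup\{K\ge0:\ J_0^K(R)\ge0\text{ for all }R\in\mathcal A_0(0)\}\in[0,\infty].
$$
We call $K$ *subcritical* if $K=0$ or $K<K_c$.

Hölder's inequality gives $|R_T|^{\hat p}\le A_T^{\hat p-1}\int_0^T|\rho|^{\hat p}dA$ when $R_0=0$. Hence
$$
K_c\ge\|A_T\|_\infty^{1-\hat p}, \tag{2}
$$
and (1) implies $K<K_c$.

**Assumption (F).** There is $\bar Q\in\mathcal A_0(1)$ such that, almost surely, $\bar Q_t>0$ for all $t<T$.

**Remark 1.** Suppose that $\mathbb E\int_{T-\epsilon}^TI_t\mathrm{Vol}_t^{1-\hat p}dt<\infty$, and that on the event $\{\xi_0>0\}$ we have $I=1$ a.e. on $[T-\epsilon,T]$. Then (F) holds with
$$
\bar Q_t=1-\frac1\epsilon\int_0^t\mathbf 1_{\{s>T-\epsilon\}}I_s\,ds\ \ge\ \min\Big(1,\frac{T-t}{\epsilon}\Big).
$$
Both requirements follow from the liquidity condition (Assumption 2) of [1]. The second also holds, for small $\epsilon$, for all four orders of [1], because none of them restarts trading close to $T$.

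Under (F), every $Q\in\mathcal A_t(q)$ satisfies, for $t\le s<T$,
$$
|Q_s|^{\hat p}\mathcal V_s^K\le J_s^K(Q)\le\mathbb E_sC_s(Q)\quad\text{on }\{Q_s\ne0\}. \tag{3}
$$
To see this, use the competitor equal to $Q/Q_s$ on that event and to $\bar Q/\bar Q_s$ elsewhere.

**Definition 2.2.** A *solution* is an adapted càdlàg process $Y$ on $[0,T)$ such that
$$
dY_t=(\hat p-1)|Y_t|^p\,dA_t+dM_t, \tag{4}
$$
where $M$ is a local martingale on each $[0,t]$, $t<T$. A *supersolution for* $\xi_K$ is a solution that is bounded below by a constant and satisfies $\liminf_{t\to T}Y_t\ge\xi_K$. It is *minimal* if it lies below every supersolution for $\xi_K$.

By a local submartingale (supermartingale) we mean a local martingale plus (minus) an adapted nondecreasing càdlàg process. We use two standard facts.

- **(S)** A nonnegative local supermartingale $X$ on $[t,T)$ has a finite limit $X_{T-}$, and $\mathbb E_tX_{T-}\le X_t$.
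- **(C)** If $\Psi$ is convex and $C^1$ and $X$ is a semimartingale, then $\Psi(X)-\int\nabla\Psi(X_-)\,dX$ is nondecreasing. This follows by summing the tangent inequality along partitions.

## 3 BSDE Analysis

For $0<K<K_c$ set
$$
c_K=\big(K^{1-p}-K_c^{1-p}\big)^{1-\hat p},
$$
and set $c_0=0$. Our first main result is the following.

**Theorem 3.1.** *Let $p>1$ and assume (F).*

*(i) Let $K$ be subcritical. Then $\mathcal V^K$ has a càdlàg version $Y^K\ge-c_K$ that solves (4). The unique optimal strategy in $\mathcal A_0(1)$ is*
$$
Q^K_t=\exp\Big(-\int_0^t(Y^K_s)^{\langle p-1\rangle}dA_s\Big), \tag{5}
$$
*and $Q^K/Q_t^K$ is optimal from each time $t<T$. The event $\Omega_0=\{Q^K_T>0\}$ does not depend on $K$. The limit $Y^K_{T-}$ exists, and it equals $\xi_K$ on $\Omega_0$ and $+\infty$ elsewhere. In particular, $Y^K$ is a supersolution for $\xi_K$.*

*(ii) If $K>K_c$, then $\mathcal V_0^K=-\infty$.*

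*(iii) Suppose that $A_T$ is bounded. A minimal supersolution for $\xi_K$ exists if and only if $K<K_c$, and in that case it is $Y^K$.*

By (2) and Remark 1, the hypotheses of [1, Propositions 3.2 and 3.3] imply (F), the boundedness of $A_T$, and $K<K_c$. Parts (i) and (ii) are proved in subsection 3.1 and part (iii) in subsection 3.2, where we also show that (F) is necessary.

### 3.1 Solution of the stochastic optimal control problem

We begin with a lower bound.

**Lemma 1.** *Let $0<K<K_c$. Then $J_t^K(Q)\ge-c_K$ for all $Q\in\mathcal A_t(1)$. Moreover, $\mathbb EC_0(Q)$ and $\mathbb E[\zeta|Q_T|^{\hat p}]$ are bounded on each sublevel set of $J_0^K$ in $\mathcal A_0(1)$.*

*Proof.* Fix $L\in(K,K_c)$. Let $R=0$ on $[0,t]$ and $R=(|Q|-1)^+$ on $[t,T]$. This is a strategy with $C_0(R)\le C_t(Q)$. If $\mathbb E_tC_t(Q)$ is bounded on $B\in\mathcal F_t$, then $\mathbf 1_BR\in\mathcal A_0(0)$. Applying the definition of $K_c$ to all such $B$ gives
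$$
Lx^{\hat p}\le\mathbb E_tC_t(Q),\qquad\text{where }x=\big(\mathbb E_t[\zeta R_T^{\hat p}]\big)^{1/\hat p}.
$$
Since $|Q_T|\le1+R_T$ and $\zeta\le1$, Minkowski's inequality gives $\mathbb E_t[\zeta|Q_T|^{\hat p}]\le(1+x)^{\hat p}$. With $c=(K^{1-p}-L^{1-p})^{1-\hat p}$, Hölder's inequality gives
$$
(1+x)^{\hat p}\le(c^{1-p}+L^{1-p})^{\hat p-1}(c+Lx^{\hat p})=K^{-1}(c+Lx^{\hat p}).
$$
Hence $J_t^K(Q)\ge-c$. Letting $L\uparrow K_c$ proves the first claim.

The second claim follows from the two inequalities
$$
J_0^K=\Big(1-\frac KL\Big)\mathbb EC_0+\frac KLJ_0^L\ge\Big(1-\frac KL\Big)\mathbb EC_0-c_L,
\qquad K\,\mathbb E[\zeta|Q_T|^{\hat p}]\le\mathbb EC_0(Q)+c_K .\qquad\square
$$

Weak convergence alone does not control the negative term of the cost. The next proof therefore passes to the limit only along monotone sequences.

**Lemma 2.** *Assume (F) and let $K$ be subcritical. Then $J_0^K$ has a nonnegative minimizer in $\mathcal A_0(1)$.*

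*Proof.* By (F) and Lemma 1, $\mathcal V_0^K$ is finite. Write $e(Q)=J_0^K(Q)-\mathcal V_0^K\ge0$, and note that $e(|Q|)\le e(Q)$.

Let $Q,\tilde Q\in\mathcal A_0(1)$ have rates $\rho,\tilde\rho$. The pair $(Q\vee\tilde Q,Q\wedge\tilde Q)$ has rates $(\rho,\tilde\rho)$ on $\{Q>\tilde Q\}$ and $(\tilde\rho,\rho)$ elsewhere. Therefore
$$
e(Q\vee\tilde Q)\le e(Q\vee\tilde Q)+e(Q\wedge\tilde Q)=e(Q)+e(\tilde Q). \tag{6}
$$

Next let $Q^n\geq0$ be a sequence in $\mathcal A_0(1)$ that is monotone in $n$ and has $e(Q^n)$ bounded. We claim that its pointwise limit $Q$ satisfies
$$
Q\in\mathcal A_0(1),\qquad e(Q)\le\liminf_n e(Q^n). \tag{7}
$$
The rates $\rho^n$ are bounded in the space of progressively measurable elements of $L^{\hat p}(dA\,d\mathbb P)$. This is clear for $K=0$ and follows from Lemma 1 otherwise. Pass to a subsequence that realizes the lower limit and along which $\rho^n\to\rho$ weakly.

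By Mazur's lemma, convex combinations of the tails of $(\rho^n)$ converge strongly to $\rho$. Along a subsequence they converge in $L^{\hat p}(dA)$ almost surely. Since $A_T<\infty$, the corresponding combinations of the $Q^n$ converge uniformly to $1+\int\rho\,dA$. Thus $Q=1+\int\rho\,dA$.

The expected running cost is weakly lower semicontinuous, and Fatou's lemma applies to $\xi_0(Q^n_T)^{\hat p}$. If $K>0$, then $\mathbb E[\zeta(Q_T^n)^{\hat p}]$ is bounded, and it converges to $\mathbb E[\zeta Q_T^{\hat p}]$ by monotone or dominated convergence. This proves (7).

Now choose $Q^n\ge0$ with $e(Q^n)\le2^{-n}$. By (6), $e(Q^n\vee\dots\vee Q^m)\le2^{1-n}$ for all $m\geq n$. By (7), $e(\sup_{m\ge n}Q^m)\le2^{1-n}$. These suprema decrease in $n$, so a second application of (7) gives $e(\limsup_nQ^n)=0$. $\square$

*Proof of Theorem 3.1(i).* Let $Q\ge0$ be any nonnegative minimizer, with rate $\rho$, and put $D=Q^{\hat p}$. Define the càdlàg processes
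$$
N_t=\mathbb E_t\Big[\int_0^T|\rho|^{\hat p}dA+\xi_KD_T\Big],\qquad
\Pi_t=N_t-\int_0^t|\rho|^{\hat p}dA=J_t^K(Q).
$$
Let $\tau_0=\inf\{t:Q_t=0\}\wedge T$, and set $Y=\Pi/D$ on $[0,\tau_0)$.

*Step 1: $Y$ is the value.* By (3), $Y_t\ge\mathcal V_t^K$ on $\{t<\tau_0\}$. Suppose that the inequality is strict with positive probability. Then there are $\tilde Q\in\mathcal A_t(1)$ and a non-null $B\in\mathcal F_t$, contained in $\{t<\tau_0\}$, on which $J_t^K(\tilde Q)<Y_t$ and $D_t\mathbb E_tC_t(\tilde Q)$ is bounded. Replacing $Q$ by $Q_t\tilde Q$ on $[t,T]\times B$ lowers the cost, which is impossible. So $Y_t=\mathcal V^K_t$ on $\{t<\tau_0\}$. By Lemma 1, (3) and right-continuity,
$$
-c_K\le Y_t\le\bar Q_t^{-\hat p}\,\mathbb E_tC_0(\bar Q)\qquad\text{for all }t<\tau_0. \tag{8}
$$

*Step 2: the feedback formula.* Let $\phi$ be bounded and progressively measurable, and let it vanish outside $\{A\le n,\ Q\le n\}$ for some $n$. Then $X=\int\phi\,dA$ is bounded. The strategy $Qe^{\epsilon X}$ has rate $e^{\epsilon X}(\rho+\epsilon\phi Q)$ and belongs to $\mathcal A_0(1)$ for every real $\epsilon$.

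We differentiate its cost at $\epsilon=0$. This is justified by dominated convergence, because $\rho$ and $\phi Q$ lie in $L^{\hat p}(dA\,d\mathbb P)$ and $\xi_KD_T$ is integrable. Using Fubini's theorem and conditioning, we get
$$
0=\mathbb E\Big[\int_0^TX|\rho|^{\hat p}dA+X_T\xi_KD_T+\int_0^T\phi Q\rho^{\langle\hat p-1\rangle}dA\Big]
=\mathbb E\int_0^T\phi\,\big(\Pi+Q\rho^{\langle\hat p-1\rangle}\big)dA .
$$
Since $\phi$ is arbitrary, $\rho=-Y^{\langle p-1\rangle}Q$ holds $dA\,d\mathbb P$-a.e. on $[0,\tau_0)$. Thus (5) holds on $[0,\tau_0)$.

On $\{\tau_0<T\}$, the path of $Y$ is bounded on $[0,\tau_0)$ by (8) and (F). Then (5) gives $Q_{\tau_0}>0$, a contradiction. Hence $\tau_0=T$ a.s.

If $\tilde Q$ is any minimizer, so is $|\tilde Q|$. It is therefore positive on $[0,T)$, so $\tilde Q=|\tilde Q|$. It is then given by (5) with the same version $Y$ of $\mathcal V^K$. This proves uniqueness. The optimality of $Q/Q_t$ from time $t$ is the conclusion of Step 1.

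*Step 3: the equation.* We have $|\rho|^{\hat p}=|Y|^pD$ and $d(1/D)=\hat p\,Y^{\langle p-1\rangle}D^{-1}dA$. Integration by parts gives
$$
dY=-|Y|^pdA+\hat p\,|Y|^pdA+D^{-1}dN,
$$
which is (4).

*Step 4: the limit at $T$.* As in [14], we apply a bounded transform. The function $\Theta(y)=(y+c_K+1)^{1-p}$ is convex and takes values in $(0,1]$ for $y\ge-c_K$. For such $y$,
$$
(\hat p-1)|y|^p\,\Theta'(y)=-\frac{|y|^p}{(y+c_K+1)^p}\ge-(c_K+1)^p.
$$
By (C), $\Theta(Y)+(c_K+1)^pA$ is a local submartingale. It is bounded if we stop it when $A$ reaches $n$, and then it converges by (S). Since $A_T<\infty$, the limit $Y_{T-}$ exists in $[-c_K,\infty]$.

On $\{Q_T=0\}$, formula (5) forces $Y_{T-}=\infty$. Since $N_T$ is $\mathcal F_{T-}$-measurable, $\Pi_{T-}=\xi_KD_T$. Hence $Y_{T-}=\xi_K<\infty$ on $\{Q_T>0\}$.

*Step 5: the event $\Omega_0$.* Let $\tilde Q\in\mathcal A_t(q)$ have rate $\tilde\rho$. By (3) and martingale convergence,
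$$
Y_s|\tilde Q_s|^{\hat p}\le\mathbb E_sC_t(\tilde Q)-\int_t^s|\tilde\rho|^{\hat p}dA\ \longrightarrow\ \xi_0|\tilde Q_T|^{\hat p}<\infty\qquad(s\uparrow T). \tag{9}
$$
Consequently,
$$
\{\tilde Q_T\ne0\}\subset\{Y_{T-}<\infty\}=\{Q_T>0\}. \tag{10}
$$
Take for $\tilde Q$ the optimizer for another subcritical value, and then exchange the two values. This shows that $\Omega_0$ does not depend on $K$. $\square$

*Proof of Theorem 3.1(ii).* Choose $R\in\mathcal A_0(0)$ with $J_0^K(R)<0$. We may replace $R$ by $|R|$, so let $R\geq0$. The map $\|Q\|=(\mathbb EC_0(Q))^{1/\hat p}$ is a seminorm on the strategies where it is finite. Hence
$$
J_0^K(\bar Q+nR)\le(\|\bar Q\|+n\|R\|)^{\hat p}-Kn^{\hat p}\,\mathbb E[\zeta R_T^{\hat p}]\longrightarrow-\infty.\qquad\square
$$

**Remark 2.** In the setting of Remark 1, $\bar Q$ is bounded below by a positive constant on each $[0,t]$, $t<T$. By (8), $Y^K$ is then of class (D) on $[0,t]$. Localizing (4) shows that $\int_0^t|Y^K|^pdA$ is integrable, so $M$ is a true martingale on $[0,t]$. In this setting, Theorem 3.1 and its proof remain valid if supersolutions are required to have a true martingale part, as in [1].

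### 3.2 Verification and minimal supersolutions

The next lemma gives all the lower bounds on $K_c$ that follow. It uses convexity only in the trading rate.

**Lemma 3.** *Assume (F) and let $K\ge0$. Let $Z$ be an adapted càdlàg process on $[0,T)$ such that $Z-(\hat p-1)\int|Z|^pdA$ is a local submartingale and $\limsup_{t\to T}Z_t\le\xi_K$ on $\Omega_0$. Suppose that either*

*(a) $Z\le Y^0$, or*

*(b) $Z$ and $A_T$ are bounded.*

*Then $K\le K_c$, and $Z_t\le\mathcal V_t^K$ for all $t<T$.*

*Proof.* Let $Q\in\mathcal A_t(q)$ have rate $\rho$. Young's inequality gives
$$
|\rho|^{\hat p}+\hat p\,ZQ^{\langle\hat p-1\rangle}\rho+(\hat p-1)|Z|^p|Q|^{\hat p}\ge0 .
$$
So $\Sigma_s=Z_s|Q_s|^{\hat p}+\int_t^s|\rho|^{\hat p}dA$ is a local submartingale on $[t,T)$.

There is a constant $c$ such that $\Sigma_s\le G_s:=c(1+\mathbb E_sC_t(Q))$. In case (a) this follows from (9). In case (b) it follows from $|Q_s|\le|q|+A_T^{1/p}C_t(Q)^{1/\hat p}$. Applying (S) to $G-\Sigma$, on $\mathcal F_t$-sets where $G_t$ is bounded, gives $\Sigma_t\le\mathbb E_t\Sigma_{T-}$.

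We also have $\limsup_{s\to T} Z_s|Q_s|^{\hat p}\le\xi_K|Q_T|^{\hat p}$. On $\{Q_T\neq0\}$ this follows from (10) and the hypothesis. On $\{Q_T=0\}$ it follows from (9) in case (a) and from the boundedness of $Z$ in case (b).

Therefore $Z_t|q|^{\hat p}\le J_t^K(Q)$. The choice $q=0$, $t=0$ gives $K\le K_c$, and the choice $q=1$ gives $Z_t\le\mathcal V^K_t$. $\square$

*Proof of Theorem 3.1(iii).* Let $A_T\le L$. By (2), $K_c>0$.

Suppose first that $K<K_c$, and let $Z$ be a supersolution for $\xi_K$. Fix $t<T$ and put $Q_s=\exp(-\int_t^sZ^{\langle p-1\rangle}dA)$. Since $Z^-$ and $A_T$ are bounded, $Q$ is bounded and has a limit $Q_T$. Let $\rho$ be its rate.

Equality holds in Young's inequality, so $ZQ^{\hat p}+\int_t^\cdot|\rho|^{\hat p}dA$ is a local martingale. It is bounded below, and $\liminf_{s\to T}Z_sQ_s^{\hat p}\ge\xi_KQ_T^{\hat p}$. By (S), $Q\in\mathcal A_t(1)$ and $J_t^K(Q)\le Z_t$. Hence $Y^K\le Z$.

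Suppose now that $K\ge K_c$ and that a minimal supersolution $Z\ge-c$ exists, where $c\geq0$. For each $K'<K_c$, the process $Y^{K'}$ is a supersolution for $\xi_K$. So $Y^{K'}\ge-c$, with $c$ independent of $K'$. Put $\beta=\hat p(c+1)^{p-1}$. For $y\ge-c$ and $0\le u\le1$,
$$
(\hat p-1)\big(|y-u|^p-|y|^p\big)\le\beta u .
$$
It follows that $Y^{K'}-e^{-\beta A}$ satisfies the hypotheses of Lemma 3(a), with $K'+e^{-\beta L}$ in place of $K$. Thus $K'+e^{-\beta L}\le K_c$ for all $K'<K_c$. This is impossible because $K_c$ is finite. $\square$

**Lemma 4.** *If a supersolution for $\xi_K$ exists for some $K\geq0$, then (F) holds.*

*Proof.* Let $Z\ge-c$ be such a supersolution, with $c\ge K$. Put $m=Z\vee c$ and $\bar Q=\exp(-\int m^{p-1}dA)$. This strategy is positive on $[0,T)$. Let $\bar\rho$ be its rate. The nonnegative process $(Z+2c)\bar Q^{\hat p}+\int|\bar\rho|^{\hat p}dA$ has drift
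$$
\bar Q^{\hat p}\big[(\hat p-1)|Z|^p-\hat p\,m^{p-1}(Z+2c)+m^p\big]dA .
$$
The drift is nonpositive because $|Z|\le m\le Z+2c$. Now (S) gives $\mathbb EC_0(\bar Q)\le Z_0+2c$. $\square$

For bounded $A_T$, a minimal supersolution therefore exists exactly when (F) holds and $K<K_c$.

### 3.3 Two-sided bounds on the critical impact

Let
$$
\Phi(y,u)=(\hat p-1)\big(|y-u|^p-|y|^p+p\,y^{\langle p-1\rangle}u\big)
$$
be the remainder in the first-order expansion of the driver at $y$. It is nonnegative, and it is increasing in $u\ge0$. Put $\varphi(u)=|1-u|^p-1+pu$ and
$$
\alpha_p=\inf_{u\ne0}\frac{u\varphi'(u)}{\varphi(u)} .
$$
The quotient is continuous, and it exceeds $1$ because $\varphi$ is strictly convex with $\varphi(0)=\varphi'(0)=0$. It tends to $2$ at the origin and to $p$ at $\pm\infty$. Hence $1<\alpha_p\le\min(2,p)$, and clearly $\alpha_2=2$.

For $y\neq0$ we have $\Phi(y,u)=(\hat p-1)|y|^p\varphi(u/y)$. So, with $\alpha=\alpha_p$,
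$$
\Phi(y,wu)\ge w^{\alpha}\Phi(y,u),\qquad u\ge0,\ w\ge1. \tag{11}
$$
For $y=0$, (11) holds even with $\alpha=p$.

Assume (F), fix a subcritical $K$, and write
$$
Y=Y^K,\qquad D=(Q^K)^{\hat p},\qquad H_t=\mathbb E_t[\zeta D_T],\qquad h=H/D .
$$
The variable $\zeta D_T$ is integrable: by Lemma 1 if $K>0$, and because $D\le1$ if $K=0$. For $r>0$, let $\Gamma(r)$ be the smallest constant such that
$$
\mathbb E_t\int_t^TD_s\,\Phi(Y_s,rh_s)\,dA_s\le\Gamma(r)\,rH_t\qquad\text{for all }t<T, \tag{12}
$$
with $\Gamma(r)=\infty$ if there is none. The main case is $K=0$, where (12) involves only the problem without permanent impact.

**Theorem 3.2.** *Assume (F) and let $K$ be subcritical. Take $\alpha=\alpha_p$; if $Y\equiv0$, one may take $\alpha=p$ instead. Put $\hat\alpha=\alpha/(\alpha-1)$ and*
$$
\kappa=\sup\Big\{r>0:\ \Gamma(r)\le\frac1{\alpha-1}\Big\},\qquad\sup\emptyset=0.
$$
*Then*
$$
\hat\alpha^{-\hat\alpha}\,\kappa\le K_c-K\le\kappa .
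$$
*In particular, let $p=2$ and let $\gamma\in[0,\infty]$ be the smallest constant such that $\mathbb E_t\int_t^TH_s^2D_s^{-1}dA_s\le\gamma H_t$ for all $t<T$. Then*
$$
\frac1{4\gamma}\le K_c-K\le\frac1\gamma .
$$

The proof uses the following change of variables.

**Lemma 5.** *Let $Z$ be a semimartingale on $[0,T)$ and put $X=D(Y-Z)$. Let $\psi$ be progressively measurable and locally $dA$-integrable on $[0,T)$. Then $X+\int D\psi\,dA$ is a local martingale if and only if*
$$
Z-\int\big[(\hat p-1)|Z|^p+\psi-\Phi(Y,Y-Z)\big]dA
$$
*is a local martingale.*

*Proof.* Put $U=Y-Z=X/D$. Since $dD=-\hat p\,Y^{\langle p-1\rangle}D\,dA$, the first property says that $U$ has drift $(\hat p\,Y^{\langle p-1\rangle}U-\psi)\,dA$. Subtract this from (4) and use the identity
$$
(\hat p-1)|Y|^p-\hat p\,Y^{\langle p-1\rangle}U=(\hat p-1)|Z|^p-\Phi(Y,U).\qquad\square
$$

*Proof of Theorem 3.2. Upper bound.* Let $0<r<K_c-K$ and $X=D(Y-Y^{K+r})$. Applying (3) to $Q^K$ gives
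$$
D_tY_t^{K+r}\le J_t^{K+r}(Q^K)=D_tY_t-rH_t,
$$
so $X\ge rH$. By Lemma 5, $X+\int D\Phi(Y,X/D)\,dA$ is a local martingale. By (11),
$$
(rH)^\alpha\,\Phi(Y,X/D)\ge X^\alpha\,\Phi(Y,rh).
$$
For $\epsilon>0$, the function $\Psi(x,\eta)=|\eta|^\alpha(x+\epsilon)^{1-\alpha}$ is convex and $C^1$ on $\{x>-\epsilon\}$. Moreover $0\le\Psi(X,rH)\le rH$. By (C) and the last display, the process
$$
rH-\Psi(X,rH)+(\alpha-1)\int_t^\cdot\Big(\frac X{X+\epsilon}\Big)^{\alpha}D\,\Phi(Y,rh)\,dA
$$
is a nonnegative local supermartingale on $[t,T)$.

Apply (S) and let $\epsilon\downarrow0$, noting that $X>0$ wherever $h>0$. This gives $\Gamma(r)\le1/(\alpha-1)$. Hence $K_c-K\le\kappa$.

*Lower bound.* We first show that
$$
\Gamma(r)<1\quad\Longrightarrow\quad K+(1-\Gamma(r))\,r\le K_c. \tag{13}
$$
Let $G_t$ be the càdlàg version of the left side of (12). Put
$$
X=(1-\Gamma(r))\,rH+G,\qquad Z=Y-X/D.
$$
Then $(1-\Gamma(r))\,rh\le Y-Z\le rh$, and so $\Phi(Y,Y-Z)\le\Phi(Y,rh)$. Lemma 5 with $\psi=\Phi(Y,rh)$ shows that $Z-(\hat p-1)\int|Z|^pdA$ is a local submartingale.

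We have $Z\le Y\le Y^0$. On $\Omega_0$ we have $h_{T-}=\zeta$, so $\limsup_{t\to T} Z_t\le\xi_K-(1-\Gamma(r))r\zeta$ there. Lemma 3(a) now gives (13).

Let $\Gamma(r)\le1/(\alpha-1)$ and put $\vartheta=\hat\alpha^{1-\hat\alpha}<1$. By (11),
$$
\Gamma(\vartheta r)\le\vartheta^{\alpha-1}\Gamma(r)\le1/\alpha.
$$
Applying (13) at $\vartheta r$ gives $K_c-K\ge(1-1/\alpha)\vartheta r=\hat\alpha^{-\hat\alpha}r$. Now take the supremum over $r$.

For $p=2$ we have $\Phi(y,u)=u^2$, so $\Gamma(r)=r\gamma$ and $\kappa=1/\gamma$. $\square$

**Remark 3.** Repeating the test determines $K_c$ exactly. Suppose that $0<K_c<\infty$, take $\alpha=\alpha_p$, and write $\kappa(K)$ for the number $\kappa$ computed at $K$. Set $K_0=0$ and $K_{n+1}=K_n+\frac12\hat\alpha^{-\hat\alpha}\kappa(K_n)$. By Theorem 3.2 and induction, every $K_n$ is subcritical and
$$
0<K_c-K_n\le\big(1-\tfrac12\hat\alpha^{-\hat\alpha}\big)^nK_c .
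$$

The next result allows unbounded volume. It only asks for a bound on the expected remaining volume.

**Corollary 3.3.** *Let $b=\sup_{t<T}\|\mathbb E_t[A_T-A_t]\|_\infty\in[0,\infty]$. For all $\xi_0$ and $\zeta$,*
$$
K_c\ge\hat p^{-\hat p}\,b^{1-\hat p}.
$$
*If $\xi_0=0$ and $\zeta=1$, then also $K_c\le b^{1-\hat p}$.*

*Proof.* Let $\xi_0=0$, $\zeta=1$ and $K=0$. Then (F) holds, $Y=0$ and $D=H=1$. So $\Gamma(r)=(\hat p-1)r^{p-1}b$, and $\alpha=p$ gives $\kappa=b^{1-\hat p}$. For general data, note that replacing $\xi_0$ by $0$ and $\zeta$ by $1$ can only decrease $K_c$. $\square$

**Remark 4 (sharpness).** Both bounds in Corollary 3.3 are attained for every $p$. In particular, the constants $1/4$ and $1$ in the quadratic case of Theorem 3.2 cannot be improved. In both examples below, $\xi_0=0$ and $\zeta=1$.

(a) Let $A$ be deterministic with $A_T>0$. Then $b=A_T$, and (2) gives $K_c=b^{1-\hat p}$.

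(b) Let $\theta$ be uniform on $(0,T)$, and let $\mathbb F$ be generated by $\mathbf 1_{\{\theta\le t\}}$. Take $I_t=\mathbf 1_{\{t\le\theta\}}$ and $\mathrm{Vol}_t=1/(T-t)$. Then $\mathbf 1_{\{\theta\le t\}}-A_t$ is a martingale, $A_T$ is standard exponential, and $b=1$. For $0<a<1/\hat p$, the strategy $R=e^{aA}-1$ satisfies
$$
\mathbb EC_0(R)=\frac{a^{\hat p}}{1-\hat pa},\qquad\|R_T\|_{L^{\hat p}}\ge(1-\hat pa)^{-1/\hat p}-1 .
$$
Letting $a\uparrow1/\hat p$ gives $K_c\le\hat p^{-\hat p}$, so equality holds.

**Remark 5.** The boundedness of $A_T$ cannot be dropped from Theorem 3.1(iii). In example (b), take $p=2$ and $0<K<1/4=K_c$. Let $u_-<u_+$ be the roots of $u^2-u+K=0$. Both processes
$$
Z^\pm_t=-u_\pm\mathbf 1_{\{t<\theta\}}-K\mathbf 1_{\{t\ge\theta\}}
$$
are bounded solutions of (4) with terminal value $-K$. Lemma 3(a) gives $Y^K_0\ge-u_->Z_0^+$. So here the value function is not a minimal supersolution.

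## 4 PDE Analysis

In this section the unaffected price fluctuation is $\bar S=\sigma W$, where $W$ is a Brownian motion and $\sigma>0$. The volume is a constant $V>0$; as in [1], the coefficient of the execution cost is absorbed into $V$. We take $\xi_0=\infty\cdot\mathbf 1_{\mathbf S}$ and $\zeta=\mathbf 1_{\mathbf S^c}$.

For both orders below, (F) holds by Remark 1, and condition (1) reads $K<(VT)^{1-\hat p}$. We bound $K_c$ by means of explicit functions of time and price.

### 4.1 The critical impact for $I=1$ and $\mathbf S=\{\bar S_T\ge\ell\}$

**Proposition 4.1.** *For this order, $K_c=(VT)^{1-\hat p}$ for all $p>1$ and $\ell\in\mathbb R$.*

*Proof.* By (2), it suffices to prove the upper bound. We use a strategy that buys when the price is far below $\ell$ and unwinds if the price comes back.

Fix $\epsilon\in(0,T)$ and $n\geq1$. Put $x_t=\ell-\bar S_t$ and $B=\{x_\epsilon\ge n\}$. On $B$, let $\tau'$ be the first zero of $x$ after $\epsilon$, and for $\epsilon\le t<\tau'$ define
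$$
X_t=\exp\Big(-c\int_\epsilon^tx_s^{-2}ds\Big),\qquad c=\frac{1+\sigma^2(\hat p-1)(2\hat p-1)}{\hat p}.
$$
By Itô's formula,
$$
X_t^{\hat p}x_t^{2-2\hat p}+c^{-\hat p}\int_\epsilon^t|X'_s|^{\hat p}ds
$$
is a nonnegative local martingale before $\tau'$. It therefore has a finite limit, which forces $X_t\to0$ as $t\uparrow\tau'$. Extend $X$ by $0$ after $\tau'$. Fatou's lemma gives
$$
\mathbb E\Big[\int_\epsilon^T|X_s'|^{\hat p}ds\,\Big|\,B\Big]\le c^{\hat p}n^{2-2\hat p}\longrightarrow0\qquad(n\to\infty).
$$

Let $R_t=\mathbf 1_B(t-\epsilon)X_t$ for $t\geq\epsilon$, and $R_t=0$ before $\epsilon$. Then $R_T=0$ on $\mathbf S$, so $R\in\mathcal A_0(0)$ and $\zeta R_T^{\hat p}=R_T^{\hat p}$. On $B$ we have $R'=X+(t-\epsilon)X'$ and $X_\epsilon=1$. The last estimate therefore gives
$$
\mathbb E[C_0(R)\,|\,B]\to V^{1-\hat p}(T-\epsilon),\qquad\mathbb E[R_T^{\hat p}\,|\,B]\to(T-\epsilon)^{\hat p}.
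$$
Hence $K_c\le(V(T-\epsilon))^{1-\hat p}$. Let $\epsilon\downarrow0$. $\square$

**Remark 6.** If the volume is instead a nondegenerate geometric Brownian motion independent of $W$, then $K_c=0$ for this order. To see this, replace $B$ by $B\cap\{\mathrm{Vol}_\epsilon\ge m\}$. For $t\in[\epsilon,T]$ we have $\mathbb E[\mathrm{Vol}_t^{1-\hat p}\mid\mathrm{Vol}_\epsilon\ge m]\le c'm^{1-\hat p}$, with $c'$ independent of $m$. The same proof gives $K_c\le c'(m(T-\epsilon))^{1-\hat p}$ for every $m$. In this model, any positive permanent impact makes the value $-\infty$.

### 4.2 The critical impact for $I_t=\mathbf 1_{\{t\le\tau_\ell\}}$ and $\mathbf S=\{\tau_\ell>T\}$

Here $\ell<0$ and $\tau_\ell=\inf\{t:\bar S_t<\ell\}$. This is the stop-loss order.

**Proposition 4.2.** *For this order and $p=2$, $K_c>4/(VT)$.*

*Proof.* Put $s_*=4.005$. We construct a bounded function $w$ on $[0,s_*]\times[0,\infty)$ such that
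$$
w_s\ge\tfrac12w_{xx}+w^2,\qquad w(s,0)\ge1. \tag{14}
$$
It will be of class $C^{1,2}$, apart from at most one upward jump in $s$.

*Step 1: reduction to an ordinary differential equation.* Let $z=\tanh x$ and $w=1-z^2-g(s)z$. Then $w(s,0)=1$ and $w_s=-g'z$. Since $z_x=1-z^2$,
$$
\tfrac12w_{xx}+w^2=z\,f(g,z),\qquad f(g,z)=(1-z^2)(2z-g)+g^2z .
$$
So (14) holds if $g'=-F(g)$, where $F(g)=\max_{0\le z\le1}f(g,z)$. The function $F$ is convex, as a maximum of convex functions of $g$. It is positive, since $F(g)\geq g^2$ and $F(0)>0$.

Take $g(0)=1000$. Then $g$ reaches $-5/4$ at the time
$$
s_1=\int_{-5/4}^{1000}\frac{dg}{F(g)} .
$$

*Step 2: a lower bound for $s_1$.* We have
$$
f(g,z)-g^2=(1-z)\big[(1+z)(2z-g)-g^2\big].
$$
For $g\ge5/4$ the bracket is at most $3/2-25/16<0$. So $F(g)=g^2$ there, and $[5/4,1000]$ contributes $0.799$ to $s_1$.

For any $g$, the cubic $f(g,\cdot)$ attains its maximum over $[0,\infty)$ at $z=(g+\sqrt{7g^2+12})/6$. Hence
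$$
F(g)\le\frac{(7g^2+12)^{3/2}+10g^3-36g}{54}.
$$
This gives the following upper bounds $F_j$ for $F(j/4)$.

| $j$ | −5 | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $F_j$ | 2.51 | 2.02 | 1.61 | 1.26 | 0.98 | 0.77 | 0.65 | 0.64 | 0.76 | 1.06 | 1.57 |

By convexity, the mean of $F$ over $[j/4,(j+1)/4]$ is at most $(F_j+F_{j+1})/2$. Jensen's inequality then gives
$$
\int_{-5/4}^{5/4}\frac{dg}{F(g)}\ge\sum_{j=-5}^{4}\frac1{2(F_j+F_{j+1})}>2.49 .
$$
Thus $s_1>3.289$.

*Step 3: continuation.* At time $s_1$ we have $w=1-z^2+\frac54z\le89/64$. For $s_1<s\le s_*$, set
$$
w(s,x)=\big(s_1+\tfrac{64}{89}-s\big)^{-1}.
$$
This function starts from $89/64$ and satisfies (14). It is bounded, because $s_1+64/89>4.008>s_*$.

*Step 4: verification.* Let $K=s_*/(VT)$ and define
$$
Z_t=\begin{cases}-K\,w\big(KV(T-t),\ \sqrt{KV}\,(W_t-\ell/\sigma)\big),&t<\tau_\ell,\\[2pt] -K,&t\ge\tau_\ell .\end{cases}
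$$
By Itô's formula and (14), the drift of $Z$ before $\tau_\ell$ is at least $VZ^2dt=Z^2dA$. After $\tau_\ell$, both $Z$ and $A$ are constant. The process $Z$ can jump only at $\tau_\ell$ and at the time when $KV(T-t)=s_1$, and both jumps are upward. So $Z-\int Z^2dA$ is a local submartingale.

Finally, $Z$ and $A_T$ are bounded, and $\limsup_{t\to T}Z_t\le\xi_K$ a.s. because $\mathbb P(\tau_\ell=T)=0$. Lemma 3(b) gives $K_c\ge s_*/(VT)$. $\square$

The values quoted from [10] in [1, Section 5] are $p=2$, $T=1$, market volume $4\times10^6$, execution cost coefficient $0.1$, and permanent impact $2K=2\times10^{-7}$. They give $KVT=4$, and they are replaced in [1] for that reason. For these values, the order of subsection 4.1 has value $-\infty$. The stop-loss order has a unique optimal strategy, given by (5), and its value is the minimal supersolution.

## 5 Comments on the critical case

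Theorem 3.1 does not say whether the value is finite at $K=K_c$. The next result covers every $K$. It also identifies which solution of (4) is the value when minimality fails, as in Remark 5.

**Proposition 5.1.** *Assume (F) and let $K\ge0$. Then $\mathcal V_0^K>-\infty$ if and only if (4) has a solution $Z\le Y^0$ with $Z_{T-}=\xi_K$ on $\Omega_0$. In that case $\mathcal V^K$ has a version that is the largest such solution.*

*Proof.* By Lemma 3(a), every such $Z$ satisfies $Z\le\mathcal V^K$. It remains to show that $\mathcal V^K$ has such a version when $\mathcal V_0^K>-\infty$. By Theorem 3.1, only the case $K=K_c>0$ needs an argument.

Put $D=(Q^0)^{\hat p}\le1$. For $r<K_c$, define
$$
X^r=D(Y^0-Y^r),\qquad\Lambda^r=\int_0^\cdot D\,\Phi(Y^0,Y^0-Y^r)\,dA .
$$
By Lemma 5, $X^r+\Lambda^r$ is a local martingale. We have $0\le X^r\le DY^0+c_rD$. So, by (9), $X^r$ is dominated by a uniformly integrable martingale and tends to $0$ off $\Omega_0$. Thus $X^r_{T-}=r\zeta D_T$ almost surely, and localization gives
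$$
X_t^r+\Lambda_t^r=\mathbb E_t\big[r\zeta D_T+\Lambda^r_T\big]. \tag{15}
$$

Both $X^r$ and the integrand of $\Lambda^r$ increase with $r$, and $X_0^r\le Y_0^0-\mathcal V_0^{K_c}<\infty$. Let $r\uparrow K_c$ along a sequence. By monotone convergence and Doob's inequality, $X^r$ converges uniformly in probability to a càdlàg process $X$. Identity (15) persists in the limit, with $r=K_c$ and $\Lambda=\int D\,\Phi(Y^0,X/D)\,dA$.

By Lemma 5, $Z=Y^0-X/D=\lim_rY^r$ solves (4). By the limiting form of (15), $Z_{T-}=\xi_{K_c}$ on $\Omega_0$. Since $Y^r\ge\mathcal V^{K_c}$ for every $r$, we have $Z\ge\mathcal V^{K_c}$, and hence $Z=\mathcal V^{K_c}$. $\square$

Both alternatives occur at $K_c$. In Remark 4(a), the strategies $1+nA/A_T$ have critical cost $K_c(n^{\hat p}-(n+1)^{\hat p})$, which tends to $-\infty$. In Remark 4(b) with $p=2$, the solution of Remark 5 with the double root $u_\pm=1/2$ gives $\mathcal V_0^{K_c}\ge-1/2$.

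## 6 Conclusion

Under the assumptions of Section 2, the liquidation problem of [1] is solved by the feedback rule (5) for every power cost and every subcritical permanent impact. Above the critical impact, its value is $-\infty$. Neither convexity of the cost nor a Markovian structure is needed.

Several questions are not settled here. We do not know the best constants in Theorem 3.2 when $p\ne2$ and $Y\not\equiv0$. Proposition 4.2 gives a lower bound for the stop-loss threshold and not its exact value. At $K=K_c$, Proposition 5.1 describes the value but does not assert that an optimal strategy exists. Finally, we have not addressed the continuity problem raised in [1, Section 6], which in our notation asks when $\Omega_0=\{\xi_0<\infty\}$.
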